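# Pole Placement for Itô Systems with Scalar Multiplicative Noise: Attainable Spectra, Exact Controllability, and Input Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pole placement is a basic design tool for linear systems. For an $n$-state Itô system with multiplicative noise, the poles are the $N=n(n+1)/2$ eigenvalues of the stochastic Lyapunov operator. However, existing designs move the rightmost eigenvalue, confine the spectrum to a region, or reach only structured spectra. This paper proves a pole placement theorem for known systems driven by a scalar Wiener process. We first show that any self-conjugate list of $N-1$ numbers, together with a real number sufficiently far to its right, is the spectrum of such an operator. For $n\ge3$, some lists require a positive gap. When the control matrix of the diffusion has full row rank, almost every attainable spectrum is assignable by static state feedback if and only if the system is exactly controllable. Under a further Kalman rank condition, $N-1$ eigenvalues can be placed exactly with the last one sufficiently large, and all but finitely many real translates of that spectrum are assignable too. For generic systems, assigning almost every attainable spectrum takes exactly $n+1$ inputs, while assigning an open set of spectra takes exactly $\lfloor n/2\rfloor+1$. Finally, for generic systems with $n\ge5$, purely control-dependent noise and one noise-free input, $\lfloor n/2\rfloor+4$ inputs suffice to place $N-1$ eigenvalues, at the price of a large positive last eigenvalue.

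## I. Introduction

In linear control, the closed-loop poles determine the decay rates and frequencies of the response. Wonham's theorem [2] states that they can be placed arbitrarily if and only if the system is controllable. With multiplicative noise, the corresponding object is the spectrum of the Lyapunov-type operator that propagates the second moment of the state [3].Cao, Wang and Cao [1] recently used this spectrum to initialize policy iteration. Their spectrum-assignment method translates the spectrum of an auxiliary operator until a stabilizing gain is found, so its guarantee concerns only the rightmost eigenvalue. This leaves the underlying question: which operator spectra can a feedback gain actually assign?

Existing research falls mainly into two categories. The first concerns the spectral abscissa. Discount methods compute a stabilizer [1], [4], and the optimal decay rate is studied in discrete time in [5]. Exact controllability is related to stabilizability in [6], and a Kalman-type condition for arbitrary decay rates is given in [7]. The second category concerns the whole spectrum. Sufficient conditions for confining it to a vertical strip appear in [8], and a structured family that extends deterministic pole placement is assigned in [9]. To our knowledge, no earlier result places the eigenvalues independently of each other in general dimension.

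In contrast to the deterministic case, the operator is quadratic in the gain and generates a positive semigroup, which forces a real dominant eigenvalue. Moreover, if feedback cancels the noise, the spectrum is $\{\mu_i+\mu_j\}_{i\le j}$, where the $\mu_i$ are the drift poles. This family has $n$ parameters rather than $N$. Independent placement must therefore use the noise, and with one Wiener process it is not clear beforehand which spectra exist at all. The main contributions are as follows.

1) A self-conjugate list is the spectrum of a stochastic Lyapunov operator whenever its real dominant member is separated from the others by a fixed multiple of their diameter (Theorem 1). For $n\ge3$ this multiple cannot be zero (Theorem 2).

2) If the diffusion input matrix has full row rank, exact controllability is equivalent to assignability of almost every attainable spectrum (Theorem 3). Under an additional Kalman condition, any $N-1$ eigenvalues can be placed exactly with a sufficiently large last one, and the result can be translated into the left half-plane (Theorem 4).

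3) For a generic system with $m$ inputs, the assignable set has dimension $\min\{mn,N\}$. It contains almost every attainable spectrum if and only if $m\ge n+1$ (Theorem 5). For generic systems with $n\ge5$, purely control-dependent noise and one noise-free input, three inputs above the counting bound suffice to place $N-1$ eigenvalues, though not with a stable closed loop (Theorem 6).

Several ideas are borrowed. Theorem 1 parallels a fact about nonnegative matrices [11], although here all entries of the operator come from two $n\times n$ matrices. Its proof linearizes around a dependent compensator, as in [12], [13]. The generic results of those papers do not apply to the structured plant that arises, so we construct the compensator explicitly. We also use rescaling from a nilpotent point [14], Sylvester equations [15], and the Jacobian test for generic assignability [16].

Section II formulates the problem. Section III studies attainable spectra, Section IV assigns them by feedback, and Section V counts inputs. Section VI gives examples and Section VII concludes. The longer proofs are in the Appendix.

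**Notation.** $\mathbb S^n$ denotes the real symmetric matrices, of dimension $N=n(n+1)/2$. The spectrum and spectral abscissa of an operator are $\sigma(\cdot)$ and $s(\cdot)$. The Moore–Penrose inverse of $D$ is $D^+$, and $e_i$ is a standard basis vector. $\mathscr P_d$ is the space of real polynomials in $z$ of degree at most $d$, and $\mathscr M_d\cong\mathbb R^d$ is the set of monic ones of degree $d$. We identify an element of $\mathscr M_d$ with its self-conjugate list of roots. *Generic* means outside the zero set of a nonzero polynomial.

## II. Problem formulation and preliminaries

### A. Problem formulation

Consider the system
$$
dx=(Ax+Bu)\,dt+(Cx+Du)\,dw, \tag{1}
$$
where $x\in\mathbb R^n$, $n\ge2$, $u\in\mathbb R^m$, and $w$ is a scalar standard Wiener process. The matrices are real and known. For real $n\times n$ matrices $F,G$, define
$$
\mathcal L_{F,G}(Z)=FZ+ZF^\top+GZG^\top,\qquad Z\in\mathbb S^n,
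$$
and let $\chi_{F,G}\in\mathscr M_N$ be its characteristic polynomial. For $u=-Kx$, put $A_K=A-BK$ and $C_K=C-DK$. Then $\mathbb E[xx^\top]$ evolves under $\mathcal L_K=\mathcal L_{A_K,C_K}$, whose characteristic polynomial is denoted by $\chi_K$.

**Definition 1 (Attainable and assignable spectra).** The attainable set and the assignable set of (1) are
$$
\mathscr S_n=\{\chi_{F,G}:F,G\in\mathbb R^{n\times n}\},\qquad
\mathscr A=\{\chi_K:K\in\mathbb R^{m\times n}\}\subset\mathscr S_n .
$$
The system has *free subdominant spectrum* if, for each $\psi\in\mathscr M_{N-1}$, we have $(z-\lambda)\psi\in\mathscr A$ for all sufficiently large real $\lambda$.

Define
$$
A_1=BD^+,\qquad A_0=A-A_1C,\qquad B_0=B(I-D^+D).
$$
For every $K$,
$$
A_K=A_0+A_1C_K-B_0K. \tag{2}
$$
Let $\mathcal R$ be the smallest subspace that contains $\operatorname{Im}B_0$ and is invariant under $A_0$ and $A_1$.

**Definition 2 (Exact controllability).** System (1) is exactly controllable if $\operatorname{rank}D=n$ and $\mathcal R=\mathbb R^n$.

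This is Peng's criterion [10] for steering every initial state to every square-integrable terminal random variable by a square-integrable adapted control. Only the algebraic condition is used below.

**Problem 1 (Stochastic pole placement).** Find which spectra are attainable, when feedback can assign them, and how many inputs are needed.

### B. Preliminaries

We use two standard facts [3], [18]. The number $s(\mathcal L_{F,G})$ is an eigenvalue. It is negative if and only if $F^\top P+PF+G^\top PG<0$ for some $P>0$.

**Lemma 1 (Invariances).** Simultaneous similarity of $(F,G)$ preserves $\chi_{F,G}$. For $\gamma>0$ and $t,\theta\in\mathbb R$,
$$
\mathcal L_{\gamma F+\frac t2I,\ \sqrt\gamma\, G}=\gamma\mathcal L_{F,G}+t\,\mathcal I_{\mathbb S^n},\qquad
\mathcal L_{F-\theta G-\frac{\theta^2}2I,\ G+\theta I}=\mathcal L_{F,G}. \tag{3}
$$

*Proof.* A similarity $X$ conjugates the operator by $Z\mapsto XZX^\top$. The identities follow by expansion. ∎

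For $\gamma=1$, the first identity is the translation used in [1, Proposition 1].

**Lemma 2 (Persistence of kernel vectors).** Let $\Xi(\pi)$ be a matrix polynomial in a real vector $\pi$, and let $\Delta(\pi,\varphi)$ be a polynomial. Call $\pi$ *good* if $\Xi(\pi)$ is onto and has a kernel vector $\varphi$ with $\Delta(\pi,\varphi)\ne0$. If $\pi_0$ is good, there is a polynomial $f$ with $f(\pi_0)\ne0$ such that every $\pi$ with $f(\pi)\neq0$ is good.

*Proof.* Choose a maximal minor that is nonzero at $\pi_0$. Freeze the coordinates of $\varphi$ outside its columns and solve for the others by Cramer's rule. Then $\Delta$ becomes a rational function of $\pi$ that is nonzero at $\pi_0$. Take $f$ to be its numerator times the minor. ∎

## III. Attainable spectra via spectral splitting

This section sends one eigenvalue to $+\infty$ and shows that the limiting operator on the other $N-1$ dimensions can have any real characteristic polynomial.

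### A. The reduced operator

Put $k=n-1$. For $a,p,q\in\mathbb R^k$, $\Lambda=\operatorname{diag}(a)$ and $H\in\mathbb R^{k\times k}$, define on $\mathbb R^k\times\mathbb S^k$
$$
\mathcal T_{q,H}(\eta,Y)=\big((\Lambda+H)\eta+Yq,\ \ p\eta^\top+\eta p^\top+\Lambda Y+Y\Lambda\big). \tag{4}
$$
This space has dimension $N-1$. For $\Gamma\in\mathbb R^{k\times\rho}$, call $(a,p,\Gamma)$ *suitable for* $\psi\in\mathscr M_{N-1}$ if the map
$$
\mathbb R^k\times\mathbb R^{\rho\times k}\to\mathscr M_{N-1},\qquad (q,J)\mapsto\det(z-\mathcal T_{q,\Gamma J})
$$
takes the value $\psi$ at a point where its derivative is onto.

**Proposition 1 (Arbitrary spectrum of the reduced operator).**

1) Let $k\ge3$ and $\rho=\min\{k,\lceil k/2\rceil+2\}$. A generic triple $(a,p,\Gamma)$ is suitable for every $\psi\in\mathscr M_{N-1}$.

2) For every $k\ge1$ and $\psi\in\mathscr M_{N-1}$, there are a vector $p$ and a nonempty open set of vectors $a$ such that $(a,p,I_k)$ is suitable for $\psi$.

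*Proof.* See Appendices A and B. ∎

**Lemma 3 (Splitting off the dominant eigenvalue).** Let $(a,p,\Gamma)$ be suitable for $\psi_0$ at the point $(q_0,J_0)$. Let $F(\delta,q,J)$ be a matrix polynomial, and suppose that
$$
F(0,q,J)=\begin{bmatrix}0&q^\top\\p&\Lambda\end{bmatrix},\qquad
G=\begin{bmatrix}\delta^{-1}&0\\0&\delta\,\Gamma J\end{bmatrix}. \tag{5}
$$
There are a neighborhood $\mathscr N$ of $\psi_0$ and $\lambda_*>0$ such that, for all $\psi\in\mathscr N$ and $\lambda\ge\lambda_*$, some $\delta>0$, $q$, $J$ give $\chi_{F,G}=(z-\lambda)\psi$. For $\psi=\psi_0$, they can be chosen to tend to $(0,q_0,J_0)$ as $\lambda\to\infty$.

*Proof.* Write $Z=\begin{bmatrix}\zeta&\eta^\top\\\eta&Y\end{bmatrix}$ and $H=\Gamma J$. The corresponding blocks of $GZG^\top$ are $\delta^{-2}\zeta$, $H\eta$ and $\delta^2HYH^\top$.

Multiply the $\zeta$-row of $z-\mathcal L_{F,G}$ by $-\delta^2$. The resulting matrix is polynomial in $(\delta,q,J)$. At $\delta=0$ its first row is $(1,0,\dots,0)$ and the complementary block is $z-\mathcal T_{q,H}$. Hence the remainder of $-\delta^2\chi_{F,G}$ modulo $\psi$ is polynomial in $(\delta,q,J,\psi)$, and at $\delta=0$ it equals $\det(z-\mathcal T_{q,H})-\psi$.

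By the implicit function theorem, this remainder vanishes along a continuous map $(\delta,\psi)\mapsto(q,J)$ on some $[0,\delta_0]\times\mathscr N$, with $\mathscr N$ compact and with value $(q_0,J_0)$ at $(0,\psi_0)$. Thus $\chi_{F,G}=(z-\lambda(\delta,\psi))\psi$ for $\delta>0$. Taking traces shows that $\lambda$ is continuous and equals $\delta^{-2}+O(1)$, uniformly on $\mathscr N$. The intermediate value theorem completes the proof. ∎

### B. Main results on attainability

**Theorem 1 (A dominant gap suffices).** For each $n\ge2$ there is $c_n>0$ such that every self-conjugate list $\lambda_1,\dots,\lambda_N$ with $\lambda_1$ real and
$$
\lambda_1-\max_{j\ge2}\operatorname{Re}\lambda_j\ \ge\ c_n\max_{i,j\ge2}|\lambda_i-\lambda_j| \tag{6}
$$
belongs to $\mathscr S_n$.

*Proof.* Apply Proposition 1(2) and Lemma 3 with $\psi_0=z^{N-1}$. They give $\lambda_*,\epsilon>0$ such that $\lambda_*$, together with any self-conjugate list of $N-1$ numbers in the disc $|z|\le\epsilon$, is attainable. Put $c_n=\lambda_*/\epsilon$.

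Let $\mu\in\mathbb R$ be the mean of $\lambda_2,\dots,\lambda_N$. By (6), $\lambda_1\ge\mu$. If equality holds, all $\lambda_j$ coincide and $(F,G)=(\frac\mu2I,0)$ works. Otherwise the map $z\mapsto\lambda_*(z-\mu)/(\lambda_1-\mu)$ sends $\lambda_1$ to $\lambda_*$ and the other members into the disc. Undo this map by Lemma 1. ∎

**Theorem 2 (A gap is needed).** Every real eigenvalue $\lambda$ of $\mathcal L=\mathcal L_{F,G}$ satisfies
$$
s(\mathcal L)-\lambda\le\frac2n\big(N\,s(\mathcal L)-\operatorname{Tr}\mathcal L\big). \tag{7}
$$
In particular, a list $\{\gamma,0,\dots,0,-1\}$ with $\gamma\ge0$ is attainable only if $\gamma\ge(n-2)/(n^2-2)$.

*Proof.* See Appendix C. ∎

**Remark 1.** Inequality (7) is a version on $\mathbb S^n$ of the bound on relaxation rates of quantum Markov generators [17], and its proof follows that line of work. It shows that, for $n\ge3$, having a real dominant member does not make a list attainable.

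## IV. Spectrum assignment via state feedback

Assume in this section that $\operatorname{rank}D=n$. For a target pair $(F,G)$, define
$$
\mathcal S_{F,G}(X,U)=XF-A_0X-A_1XG-B_0U,\qquad X\in\mathbb R^{n\times n},\ U\in\mathbb R^{m\times n}. \tag{8}
$$
Call the pair *regular* if $\mathcal S_{F,G}$ is onto and has a kernel element $(X,U)$ with $X$ invertible. In that case, by (2), the gain
$$
K=D^+(C-XGX^{-1})-(I-D^+D)UX^{-1} \tag{9}
$$
gives $(A_K,C_K)=(XFX^{-1},XGX^{-1})$. Hence $\chi_K=\chi_{F,G}$.

**Theorem 3 (Stochastic pole placement).** Suppose that $\operatorname{rank}D=n$. The following are equivalent.

1) System (1) is exactly controllable.

2) $\mathscr A$ is dense in $\mathscr S_n$, and $\mathscr S_n\setminus\mathscr A$ lies in an algebraic hypersurface of $\mathscr M_N$.

3) $\inf_Ks(\mathcal L_K)=-\infty$.

In particular, an exactly controllable system can be assigned every list satisfying (6) to arbitrary accuracy, and almost every such list exactly.

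*Proof.* *1) ⇒ 2).* We construct one regular pair with $F=\operatorname{diag}(f_j)$, $f_j\notin\sigma(A_0)$, and $G$ strictly upper triangular. For such a pair $\mathcal S_{F,G}$ is onto, by solving column after column. Its kernel is described by
$$
(f_jI-A_0)x_j=A_1\sum_{i<j}G_{ij}x_i+B_0u_j. \tag{10}
$$

Suppose independent $x_1,\dots,x_{j-1}$ have been chosen, with span $\mathcal W\ne\mathbb R^n$. Let $\mathcal U$ be the smallest $A_0$-invariant subspace containing $A_1\mathcal W+\operatorname{Im}B_0$. It is spanned by the vectors $(fI-A_0)^{-1}y$ with real $f\notin\sigma(A_0)$ and $y\in A_1\mathcal W+\operatorname{Im}B_0$. By (10), $\mathcal W\subset\mathcal U$. Equality would imply $\mathcal R\subset\mathcal W$, which is impossible. So one of these vectors lies outside $\mathcal W$, and we take it as $x_j$. After $n$ steps $X$ is invertible.

By Lemma 2, a generic pair is regular, so $\mathscr A$ is dense in $\mathscr S_n$. Both sets are polynomial images and hence semialgebraic. Their difference is semialgebraic with empty interior, so it lies in a hypersurface [19, Ch. 2].

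*2) ⇒ 3).* Approximate the attainable polynomial $(z+t)^N$ and let $t\to\infty$.

*3) ⇒ 1).* Suppose $\mathcal R\ne\mathbb R^n$, and let $\Pi$ be the orthogonal projection onto $\mathcal R^\perp$. Then $\Pi A_i=\Pi A_i\Pi$ for $i=0,1$, and $\Pi B_0=0$. By (2) and completion of squares,
$$
2x^\top\Pi A_Kx+\|\Pi C_Kx\|^2\ge-\big(2\|A_0\|+\|A_1\|^2\big)\|\Pi x\|^2 .
$$
By Itô's formula this bounds the decay rate of $\mathbb E\|\Pi x(t)\|^2$. Hence, for every $K$,
$$
s(\mathcal L_K)\ge-2\|A_0\|-\|A_1\|^2. \tag{11}
$$
This contradicts 3). ∎

**Remark 2.** Item 3) is the subject of [7]; see also [6]. The new assertion is item 2). Theorem 1 shows that $\mathscr S_n$ has nonempty interior, so the exceptional hypersurface is negligible within it.

A stronger rank condition allows every subdominant list, including those with repeated eigenvalues.

**Assumption 1.** $\operatorname{rank}D=n$, and $(A_0+\theta A_1,B_0)$ is controllable for some real $\theta$.

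This assumption implies exact controllability, because $\mathcal R$ is invariant under $A_0+\theta A_1$.

**Theorem 4 (Exact placement).** Under Assumption 1, system (1) has free subdominant spectrum. Moreover, for each $\psi\in\mathscr M_{N-1}$ and each sufficiently large $\lambda$,
$$
(z+t-\lambda)\,\psi(z+t)\in\mathscr A
$$
for all but finitely many real $t$.

*Proof.* See Appendix D. ∎

**Remark 3.** For large $\lambda$ and $t>\lambda$, the gain is a mean-square stabilizer with spectral abscissa $\lambda-t$. Its other $N-1$ eigenvalues form the prescribed configuration, translated by $-t$.

## V. The number of inputs

**Theorem 5 (Input thresholds).** Let $n\ge2$ and $m\ge1$.

1) Every system has $\dim\mathscr A\le\min\{mn,N\}$. For a generic system equality holds, and $K\mapsto\chi_K$ has this rank at generic $K$. Thus $\mathscr A$ has nonempty interior for a generic system if $m\ge\lfloor n/2\rfloor+1$, and for no system otherwise.

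2) If $m\le n$, a generic system has $\inf_Ks(\mathcal L_K)>-\infty$, so $\mathscr A$ misses a nonempty open set of attainable spectra. If $m\ge n+1$, a generic system satisfies Assumption 1.

*Proof.* See Appendix E. ∎

If a system has free subdominant spectrum, then $\mathscr A$ has positive measure, so $m\ge\lfloor n/2\rfloor+1$. The next result comes within three inputs of this bound.

**Theorem 6 (Global placement with about $n/2$ inputs).** Let $n\ge5$ and $r=\lfloor n/2\rfloor+3$. For generic $(A,B_1,b,D_1)$, the system
$$
dx=(Ax+B_1u_1+bu_2)\,dt+D_1u_1\,dw,\qquad u_1\in\mathbb R^r,\ u_2\in\mathbb R, \tag{12}
$$
has free subdominant spectrum.

*Proof.* See Appendix F. ∎

**Remark 4.** Unlike Theorem 4, this result makes no claim about translates. The remaining eigenvalue is large and positive, so the gain is not a stabilizer.

## VI. Examples

### A. Two states

For $n=2$, every self-conjugate list with a real member of largest real part is attainable. Let $R$ be the rotation by $\pi/2$.

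- The pair $(\operatorname{diag}(f_1,f_2),\operatorname{diag}(g,0))$ has operator spectrum $\{2f_1+g^2,\,2f_2,\,f_1+f_2\}$. This covers all real lists, with the smallest member placed last.
- The pair $(fI+\omega R,\,gR)$ has operator spectrum $\{2f+g^2,\ 2f-g^2\pm2i\omega\}$. This covers the other lists.

For instance, the system $dx_1=x_2\,dt+u_1\,dw$, $dx_2=u_3\,dt+u_2\,dw$ satisfies Assumption 1. Take $u_1=x_1+x_2$, $u_2=-2x_1-x_2$ and $u_3=-2x_1-2x_2$. In the coordinates $(Z_{11},Z_{12},Z_{22})$,
$$
\mathcal L_K=\begin{bmatrix}1&4&1\\-4&-5&0\\4&0&-3\end{bmatrix},\qquad \sigma(\mathcal L_K)=\{-1,\,-3\pm2i\}.
$$
No noise-free closed loop has this spectrum, since no member is the mean of the other two.

### B. The load-frequency model of [1]

That model has $n=3$ and $m=1$. By Theorem 5, its six operator eigenvalues vary in a family of dimension at most three. Its matrix $D$ is injective, so $B_0=0$ and (11) limits the decay rate under every gain.

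## VII. Conclusion

For Itô systems with scalar noise, a sufficiently dominant real eigenvalue removes every restriction on the remaining spectrum other than self-conjugacy. Exactly controllable systems can be assigned almost every attainable spectrum. For generic systems this takes $n+1$ inputs, whereas local assignment takes $\lfloor n/2\rfloor+1$.

The construction uses large gains, and we make no claim about its numerical conditioning. The best constant $c_n$, a full description of $\mathscr S_n$ for $n\ge3$, and a stabilizing version of Theorem 6 are not obtained here.

## Appendix

In Appendices A and B, write $z_{ij}=a_i+a_j$ and $v_{ij}=p_je_i+p_ie_j$ for $i\le j$.

### A. An interpolation lemma

Let $k\ge3$, and let $\rho$ be as in Proposition 1(1). Define
$$
\mathcal V=\{\beta\in(\mathscr P_{k-2})^k:\ (zI-\Lambda)\beta(z)\in\operatorname{Im}\Gamma\ \text{ for all real } z\},
$$
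$$
\ell_{ij}(\beta)=v_{ij}^\top\beta(z_{ij}),\qquad \mathcal J=\{(i,j):i\le j<k\}\cup\{(k,k)\}.
$$

**Lemma 4.** For generic $(a,p,\Gamma)$, the functionals $\ell_{ij}$, $(i,j)\in\mathcal J$, are independent on $\mathcal V$. Their common kernel contains a $\beta$ such that $\ell_{ik}(\beta)\ne0$ for all $i<k$ and any $k-1$ components of $\beta$ are linearly independent.

*Proof.* For $\varphi\in(\mathscr P_{k-1})^\rho$, let $\beta_i$ be the quotient of $(\Gamma\varphi)_i$ on division by $z-a_i$. If all remainders vanish, then $\beta\in\mathcal V$. Let $\Xi$ send $\varphi$ to the $k$ remainders and the values $\ell_{ij}(\beta)$, $(i,j)\in\mathcal J$. This map is polynomial in $(a,p,\Gamma)$. By Lemma 2, it suffices to find one triple for which $\Xi$ is onto and has a kernel vector with the stated properties.

*Step 1: choice of $\Gamma$.* Put $\kappa=k-1$. If $\kappa\le4$, let $h=\kappa$. Otherwise choose $h\in\{3,4\}$ with $\kappa-h$ even. Partition the indices into the singletons $\{1\},\dots,\{h\},\{k\}$ and the pairs
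$$
\{i,i'\},\qquad i'=\kappa+h+1-i,\qquad h<i\le(\kappa+h)/2 .
$$
There are $1+(\kappa+h)/2=\rho$ groups. Let $\Gamma$ be their incidence matrix, so that $(\Gamma\varphi)_i$ is the polynomial attached to the group of $i$.

*Step 2: choice of $a$.* Define
$$
w_1=\prod_{j\le\kappa,\ j\ne2}(z-z_{1j}),\qquad w_i=\prod_{j=i}^{\kappa}(z-z_{ij})\quad(2\le i\le\kappa).
$$
Put $b_1=w_1$ and $b_i=(z-a_i)^{i-2}w_i$ for $2\le i\le h$. For each pair, put
$$
b_i=(z-a_{i'})w_iw_{i'},\qquad b_{i'}=(z-a_i)w_iw_{i'} .
$$
The paired polynomials have degree $\kappa+2-h$, and $h\ge3$ whenever pairs occur. So all $b_i$ lie in $\mathscr P_{\kappa-1}$. We claim that they form a basis for generic $a$. Their determinant is polynomial in $a$, so one example suffices.

Take $a_i=i$ for $h<i\le\kappa$. The pair $\{i,i'\}$ spans $w_iw_{i'}\mathscr P_1$, and the roots of $w_i$ are the integers $2i,\dots,i+\kappa$. At the two points $2i-2$ and $2i-1$, the product $w_iw_{i'}$ is nonzero, whereas $w_j$ vanishes for $h<j<i$. In a linear relation among the paired polynomials, evaluation at these two points eliminates the pair with the largest $i$. Hence the paired polynomials are independent.

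Now choose $a_h,\dots,a_1$ in this order. For $i\le h$, the polynomials $b_j$ with $j>i$ do not involve $a_i$. As a polynomial in $(z,a_i)$, $b_i$ has top homogeneous part $(z-2a_i)(z-a_i)^{\kappa-2}$, all of whose coefficients are nonzero. The coefficient of $a_i^l$ in $b_i$ therefore has degree exactly $\kappa-1-l$ in $z$. Thus the values of $b_i$ span $\mathscr P_{\kappa-1}$ as $a_i$ varies, and we can choose $b_i$ outside the span of $b_{i+1},\dots,b_\kappa$. This proves the claim.

Fix a generic $a$ for which the claim holds and all the numbers $a_i$, $z_{ij}$ are distinct. Each $b_i(z_{kk})$, $i\le\kappa$, is nonzero. Since $\kappa\ge2$, some combination $b_k$ of $b_1,\dots,b_\kappa$ with all coefficients nonzero vanishes at $z_{kk}$. Any $k-1$ of $b_1,\dots,b_k$ are then independent.

*Step 3: choice of $p$.* Take $p_1=\tau^{-2}$ and $p_i=\tau^{-i}$ for $i\ge2$, and replace each $\ell_{ij}$ by $\ell_{ij}/p_j$. The new functionals are polynomial in $\tau$. At $\tau=0$ each is a nonzero multiple of $\beta_i(z_{ij})$, except that the $(1,2)$ functional is $\beta_1(z_{12})+\beta_2(z_{12})$.

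At $\tau=0$, prescribing $\Xi\varphi$ amounts to prescribing each group polynomial at no more than $k$ distinct points, with the group $\{1\}$ treated last. So $\Xi$ is onto.

Set $\beta_i=b_i$ for $i\ge2$ and $\beta_1=-b_1\,b_2(z_{12})/b_1(z_{12})$, which is a nonzero multiple of $b_1$. The polynomials $(z-a_i)\beta_i$ agree within each pair, and so they define a kernel vector of $\Xi$. Also $\beta_i(z_{ik})\ne0$ for $i<k$. By Lemma 2, these properties persist for small $\tau\ne0$. ∎

### B. Proof of Proposition 1

Put $u_{ij}=q_je_i+q_ie_j$ for $i<j$ and $u_{ii}=q_ie_i$. Eliminating $Y$ in (4) gives
$$
\det(z-\mathcal T_{q,H})=\prod_{i\le j}(z-z_{ij})\cdot\det\big(zI-\Lambda-H-T_q(z)\big),\qquad
T_q(z)=\sum_{i\le j}\frac{u_{ij}v_{ij}^\top}{z-z_{ij}} . \tag{13}
$$

**Proof of item 1).** Fix $(a,p,\Gamma)$ as in Lemma 4, with distinct $z_{ij}$ and injective $\Gamma$. Let $L$ have full row rank and kernel $\operatorname{Im}\Gamma$. Consider the affine space of $k\times k$ pencils $P(z)=zE-M$ whose first $k-\rho$ rows are $L(zI-\Lambda)$.

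*Step 1: weak coupling.* Each residue of $T_q$ has rank at most one, so
$$
\det\big(P(z)-\epsilon ET_q(z)\big)=\pi(z)+\epsilon\sum_{i\le j}\frac{r_{ij}}{z-z_{ij}},\qquad\pi\in\mathscr P_k. \tag{14}
$$
Here $\pi$ and $r_{ij}$ are polynomial in $(P,q,\epsilon)$, and the coefficient of $z^k$ in $\pi$ is $\det E$. At $\epsilon=0$, Jacobi's formula gives
$$
\pi=\det P,\qquad r_{ij}=-v_{ij}^\top\operatorname{adj}P(z_{ij})\,E\,u_{ij}. \tag{15}
$$
We shall find a zero of the map $(P,q)\mapsto(\pi,r)$ in (15) at which its derivative is onto.

*Step 2: a family of singular pencils.* Let $\beta\in\mathcal V$ be near the vector given by Lemma 4. Its components span $\mathscr P_{k-2}$. There is a unique $\alpha\in\mathbb R^k$ with $\alpha^\top\beta\equiv0$ and $\alpha_k=1$, and all its entries are nonzero.

The map $y\mapsto y\beta$ sends the $2k$-dimensional space of rows of degree at most one onto $\mathscr P_{k-1}$. Its kernel therefore has dimension $k$. The kernel contains the rows of $L(zI-\Lambda)$ and the rows $z\alpha^\top$ and $\alpha^\top$.

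These rows are independent over $\mathbb R$. Indeed, $x^\top L(zI-\Lambda)=(c_1z+c_2)\alpha^\top$ implies $\alpha^\top(c_1\Lambda+c_2I)=0$. Since the $a_i$ are distinct, $c_1=c_2=0$, and then $x=0$. Complete the rows to a basis of the kernel, smoothly in $\beta$, with $z\alpha^\top$ and $\alpha^\top$ last. This defines a pencil $P_\beta$ in our affine space.

In coordinates where $\beta=(1,z,\dots,z^{k-2},0)^\top$, the kernel contains $e_k^\top$ and $ze_l^\top-e_{l+1}^\top$ for $l\le k-2$. So $P_\beta$ has rank $k-1$ over $\mathbb R(z)$. Its right null vector is $\beta$ and its left null vector is $\omega^\top=(0,\dots,0,1,-z)$. Thus
$$
\operatorname{adj}P_\beta=c\,\beta\,\omega^\top
$$
for a nonzero rational function $c$. It is a polynomial, because $1$ is a combination of the entries of $\beta\omega^\top$. It is a constant, because $\beta\omega^\top$ has an entry of degree $k-1$ and no entry of the adjugate has larger degree.

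Since $\omega^\top E=\alpha^\top$, at $P=P_\beta$ formula (15) becomes
$$
\pi=0,\qquad r_{ij}=-c\,\ell_{ij}(\beta)\,\alpha^\top u_{ij}. \tag{16}
$$

*Step 3: the derivative is onto.* Take $\beta$ from Lemma 4 and $q=(\alpha_1,\dots,\alpha_{k-1},-1)^\top$. Then $\alpha^\top u_{ik}=0$ for $i<k$, and $\alpha^\top u_{ij}\ne0$ for $(i,j)\in\mathcal J$. So exactly one factor of each $r_{ij}$ in (16) vanishes. Consider three kinds of variation.

- Varying $q_i$, $i<k$, changes only $r_{ik}$, at the nonzero rate $-c\,\ell_{ik}(\beta)$.
- Varying $\beta$ in $\mathcal V$ keeps $\pi=0$. By Lemma 4, it gives arbitrary first-order changes of the $r_{ij}$ with $(i,j)\in\mathcal J$.
- Adding rows $y_1,y_2$ to the last two rows of $P$ changes $\pi$ to first order by $c(y_1-zy_2)\beta$. This is an arbitrary element of $\mathscr P_k$.

The three kinds form a block triangular system, so the derivative is onto.

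*Step 4: an arbitrary target.* By the implicit function theorem, for a small fixed $\epsilon\ne0$ the map $(P,q)\mapsto(\pi,r)$ still has a zero with surjective derivative. By (14), the same holds for
$$
\Psi(P,q)=\prod_{i\le j}(z-z_{ij})\cdot\det(P-\epsilon ET_q)\in\mathscr P_{N-1},
$$
which differs from $(\pi,r)$ by a linear isomorphism. Given $\psi\in\mathscr M_{N-1}$ and a sufficiently small $\nu\ne0$, the equation $\Psi=\nu\psi$ therefore has a solution with surjective derivative.

At this solution $\det E=\nu\ne0$. Put $H=E^{-1}M-\Lambda$. The fixed rows of $P$ give $LH=0$, so $H=\Gamma J$ for a unique $J$. By (13),
$$
\Psi/\det E=\det(z-\mathcal T_{\epsilon q,\Gamma J}).
$$
The left side is a submersion into $\mathscr M_{N-1}$ at this point, and it factors through $(\epsilon q,J)$. Hence the triple is suitable for $\psi$.

**Proof of item 2).** For $k\ge3$ this follows from item 1), since enlarging the set of admissible $H$ preserves surjectivity. For $k\le2$, let all entries of $p$ equal $1$ and regard $M=\Lambda+H$ as free.

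If $k=1$, the polynomial is $(z-M)(z-2a_1)-2q$. For every $a_1$ this is an affine bijection from $(M,q)$ onto $\mathscr M_2$.

If $k=2$, then $\psi$ has degree five. Take the nonempty open set where $a_1>a_2$ and $\psi(2a_1)>0>\psi(2a_2)$. An increasing affine change of $z$, absorbed into $M$ and $q$, lets us assume $(z_{11},z_{12},z_{22})=(1,0,-1)$. By (13), we must make
$$
\Big(z-M_{11}-\frac{2q_1}{z-1}-\frac{q_2}z\Big)\Big(z-M_{22}-\frac{2q_2}{z+1}-\frac{q_1}z\Big)-\Big(M_{12}+\frac{q_2}z\Big)\Big(M_{21}+\frac{q_1}z\Big)
$$
equal to
$$
\frac{\psi}{z^3-z}=z^2+\pi_1z+\pi_0+\frac{r_0}z+\frac{r_+}{z-1}+\frac{r_-}{z+1},\qquad r_+>0>r_- .
$$
For large $x$ and $y=-\pi_1-x$, set
$$
q_1=\frac{r_+}{2x},\quad q_2=\frac{r_-}{2y},\quad M_{22}=x+1-q_1-q_2,\quad M_{11}=y-1+q_1+q_2 .
$$
This matches $\pi_1$ and $r_\pm$. Matching $r_0$ prescribes the sum of $q_1M_{12}$ and $q_2M_{21}$. Matching $\pi_0$ prescribes their product to be
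$$
q_1q_2\big(M_{11}M_{22}-3q_1-3q_2-\pi_0\big),
$$
which tends to $r_+r_-/4<0$ as $x\to\infty$. For a fixed large $x$, the two unknowns are thus the distinct real roots of a quadratic. The solution depends smoothly on $\psi$ nearby. It provides a local right inverse, so the derivative is onto. ∎

### C. Proof of Theorem 2

By translation and a limit, it suffices to show that $\operatorname{Tr}\mathcal L\le n\lambda/2$ whenever $s(\mathcal L)<0$. After a similarity, $F+F^\top+G^\top G<0$. After a further orthogonal similarity, a real eigenvector $Z$ for $\lambda$ is diagonal.

The diagonal entries of $\mathcal L(Z)=\lambda Z$ show that $\lambda$ is an eigenvalue of the matrix $R$ with $R_{ii}=2F_{ii}+G_{ii}^2$ and $R_{ij}=G_{ij}^2$ for $i\ne j$. Its off-diagonal entries are nonnegative and its column sums are negative. By Gershgorin's theorem all its eigenvalues have negative real part. Hence
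$$
\lambda\ge\operatorname{Tr}R\ge2\operatorname{Tr}F+(\operatorname{Tr}G)^2/n .
$$
Since $\operatorname{Tr}G^2\le\operatorname{Tr}G^\top G\le-2\operatorname{Tr}F$,
$$
\operatorname{Tr}\mathcal L=(n+1)\operatorname{Tr}F+\tfrac12(\operatorname{Tr}G)^2+\tfrac12\operatorname{Tr}G^2\le n\operatorname{Tr}F+\tfrac12(\operatorname{Tr}G)^2\le\tfrac n2\lambda .
$$
For the stated list, (7) reads $n(\gamma+1)\le(n^2+n-2)\gamma+2$. This gives the last assertion. ∎

### D. Proof of Theorem 4

For all but finitely many $\theta$, the pair $(A_0+\theta A_1,B_0)$ is controllable and $A_1+\theta I$ is invertible. Substituting the second transformation of (3) into (8) replaces $(A_0,A_1)$ by
$$
\big(A_0+\theta A_1+\tfrac{\theta^2}2I,\ A_1+\theta I\big)
$$
and leaves the target operator unchanged. We may therefore assume that $(A_0,B_0)$ is controllable and $A_1$ is invertible.

Given $\psi$, take $p$ and an open box of vectors $a$ from Proposition 1(2). Choose $u_*$ with $B_0u_*\ne0$. By controllability, the vectors $(fI-A_0)^{-1}B_0u$ span $\mathbb R^n$ even when $f$ is restricted to an open interval. We can thus choose $a$ in the box, one entry at a time and with $a_i\notin\sigma(A_0)$, together with vectors $x_i=(a_iI-A_0)^{-1}B_0u_i$ such that
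$$
A_1^{-1}B_0u_*,\ x_1,\ \dots,\ x_k
$$
is a basis of $\mathbb R^n$.

Use the pair (5) with $\Gamma=I_k$ and $F$ independent of $\delta$. Write $X=[\delta x,\ X']$ and $U=[u,\ U']$. Then
$$
\mathcal S_{F,G}(X,U)=\big[\,X'p-A_1x-B_0u-\delta A_0x,\ \ X'\Lambda-A_0X'-B_0U'+\delta(xq^\top-A_1X'J)\,\big].
$$
At $\delta=0$ this linear map of $(x,X',u,U')$ is onto. For every real $\nu$, its kernel contains
$$
X'=[x_1,\dots,x_k],\quad U'=[u_1,\dots,u_k],\quad u=-\nu u_*,\quad x=A_1^{-1}(X'p+\nu B_0u_*).
$$
For large $\nu$ the matrix $[x,X']$ is invertible.

By Lemma 2, the pairs supplied by Lemma 3 are regular for all sufficiently large $\lambda$. Formula (9) then assigns $(z-\lambda)\psi$. For such a pair, Lemma 2 also shows that $(F-\frac t2I,G)$ is regular for all but finitely many $t$. Its characteristic polynomial is $(z+t-\lambda)\psi(z+t)$. ∎

### E. Proof of Theorem 5

**Proof of item 1).** The dimension of a polynomial image is the largest rank of the Jacobian, which gives the upper bound. The Jacobian minors are polynomial in $(A,B,C,D,K)$. It therefore suffices to find one system with rank $\min\{mn,N\}$ at $K=0$.

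Let $\Omega$ consist of the positions $(i,j)$ with $(i-j)\bmod n<n/2$, together with those with $i-j=n/2$ when $n$ is even. It contains the diagonal and exactly one of $(i,j)$ and $(j,i)$ for $i\ne j$. The number $n_j$ of its positions in column $j$ is $\lfloor(n+1)/2\rfloor$ or $\lceil(n+1)/2\rceil$.

Let $H_{ji}=1$ for $(i,j)\in\Omega$, and let the other entries of $H$ be zero. Let $V\in\mathbb R^{n\times m}$ have entries $V_{il}=i^{\,l-1}$. Take $A=\operatorname{diag}(a_i)$ with distinct sums $a_i+a_j$, $i\le j$, and take $B=0$, $C=\epsilon H$, $D=\epsilon V$.

Near $(\epsilon,K)=(0,0)$ the eigenvalues are simple. They have the form $a_i+a_j+\epsilon^2\mu_{ij}(\epsilon^2,K)$ with analytic $\mu_{ij}$. With $W=H-VK$, first-order perturbation gives
$$
\mu_{ii}(0,K)=W_{ii}^2,\qquad\mu_{ij}(0,K)=W_{ii}W_{jj}+W_{ij}W_{ji}\quad(i\ne j).
$$
At $K=0$ the differentials are $2\,dW_{ii}$ and $dW_{ii}+dW_{jj}+dW_{ij}$, for off-diagonal $(i,j)\in\Omega$. They span the same space as the $dW_{ij}$ with $(i,j)\in\Omega$. Since $V$ is a Vandermonde matrix, their rank is
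$$
\sum_j\min\{m,n_j\}=\min\{mn,N\}.
$$
This rank persists for small $\epsilon\ne0$. Simple real roots are local coordinates on $\mathscr M_N$, so $K\mapsto\chi_K$ has the same rank.

**Proof of item 2).** If $m\le n$, a generic $D$ is injective. Then $B_0=0$ and $\mathcal R=\{0\}$. The derivation of (11) did not use the rank of $D$, so (11) holds. By Theorem 1, there are open sets of attainable spectra to the left of this bound.

If $m\ge n+1$, the conditions that $\operatorname{rank}D=n$ and that $(A_0,B_0)$ is controllable require certain rational functions of the system to be nonzero. They hold for $C=0$, $D=[I_n,\,0]$ and $B=[0,\,b]$, where $b$ is the last column and $(A,b)$ is controllable. Hence they hold generically. ∎

### F. Proof of Theorem 6

Here $k\ge4$ and $r-1=\lceil k/2\rceil+2\le k$, so Proposition 1(1) applies with $\rho=r-1$. Fix $a$ with distinct nonzero entries such that its conclusion holds for generic $(p,\Gamma)$.

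For generic $(A,b)$, a preliminary feedback through $u_2$ and a change of basis, both rational in $(A,b)$, turn $A$ into $\operatorname{diag}(0,\Lambda)$. In this basis write
$$
x=\begin{bmatrix}x_0\\x'\end{bmatrix},\quad
B_1=\begin{bmatrix}g^\top\\B'\end{bmatrix},\quad
D_1=\begin{bmatrix}d^\top\\D'\end{bmatrix},\quad
b=\begin{bmatrix}b_0\\b'\end{bmatrix}.
$$
Controllability gives $b_0\ne0$.

For generic $g$ and $d$, choose, rationally in these vectors, a vector $v$ with $d^\top v=1$ and $g^\top v=0$, and a matrix $W$ whose columns form a basis of $\ker d^\top$. Put $p=B'v$ and $\Gamma=D'W$. With the other data fixed, $(p,\Gamma)$ takes every value as $(B',D')$ varies. So for a generic system (12), the triple $(a,p,\Gamma)$ is suitable for every $\psi$.

Introduce the coordinates $\xi=x_0/\delta$ and $y=x'-D'v\,x_0$, and apply the further feedback
$$
u_1=v\xi+\delta WJy,\qquad u_2=\delta\, b_0^{-1}(q^\top-g^\top WJ)\,y .
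$$
Substitution gives
$$
d\xi=q^\top y\,dt+\delta^{-1}\xi\,dw,\qquad
dy=\big(p\xi+\Lambda y+\delta R(\xi,y)\big)\,dt+\delta\,\Gamma Jy\,dw,
$$
where $R$ is linear in $(\xi,y)$ with coefficients polynomial in $(q,J)$. The closed loop has the form (5), and Lemma 3 completes the proof. ∎
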